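# The Minimax Error of Decentralized Private Eigenvector Estimation and the Second-Order Cost of Decentralization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rows of a matrix $X$ are divided among $m$ agents. They wish to publish the principal eigenvector of $XX^\top$ without a trusted party, keeping every exchanged message differentially private. For incoherent square matrices we determine the minimax error up to logarithmic factors, for every number of agents and every profile of spectral gaps. The rate has two terms. The first, of order $1/\epsilon$, is a weighted sum over all gaps. The second, of order $1/\epsilon^2$, is a cost of decentralization. It appears with only two agents, and it can make estimation impossible on inputs where a trusted curator's error vanishes polynomially. The lower bound covers all interactive protocols. The matching protocol uses logarithmically many rounds of locally added Gaussian noise and needs no knowledge of the spectrum. On every matrix, incoherent or not, it competes with the best noise covariance for that matrix.

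## I. Introduction

The principal eigenvector $u$ of $XX^\top$ assigns one coordinate to each row of a data matrix $X\in\mathbb R^{n\times d}$. Suppose the rows belong to different agents:
$$X=\begin{bmatrix}X_1\\ \vdots\\ X_m\end{bmatrix}.$$
No agent can then form $XX^\top$ or compute its own part of $u$. Campbell, Scaglione and Peisert [1] posed the problem of estimating $u$ in this setting under differential privacy (DP). They gave a noisy version of the decentralized power method [2] and observed that it outperforms adding noise once to every row. Their work leaves open how small the error can be, when interaction helps, and what the absence of a trusted party costs.

We answer these questions. Let the agents hold $n/m$ rows each, let $\Delta_j$ be a lower bound on the gap between the first and the $j$-th singular value, and set
$$\theta_j=\min\Big\{1,\frac{mj}{n}\Big\},\qquad \Gamma_p=\sum_{j=2}^{d}\frac{\theta_j^{\,p}}{\Delta_j^2}\quad(p=0,1,2).$$
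For $m\ge2$ and $n/2\le d\le n$, the minimax error over incoherent matrices is, up to logarithmic factors,
$$\boxed{\ \mathcal R=\min\Big\{1,\ \frac{\sqrt{\Gamma_1}}{\epsilon}+\frac{\sqrt{\Gamma_0\Gamma_2}}{\epsilon^2}\Big\}\ }\tag{1}$$
The second term decays faster than the first when $X$ is scaled up, so an analysis that linearizes the eigenvector cannot detect it. It can nevertheless be of constant order while the first term is $n^{-1/4}$.

### A. Notation and Preliminaries

We assume $2\le d\le n$ and write $N=n+d$. The singular values of $X$ are $s_1\ge s_2\ge\cdots$, with singular vectors $u_j,v_j$, and $u=u_1$. The error of a unit vector $\hat u$ is $\sin(\hat u,u)$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants. A standard complex Gaussian has independent $\mathcal N(0,1/2)$ real and imaginary parts.

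**Definition 1.** As in [1], two matrices are *adjacent* if they differ in one row, by a vector of norm at most 1. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in E]\le e^\epsilon\Pr[\mathcal M(X')\in E]+\delta$ for all adjacent $X,X'$ and all events $E$. Throughout, $0<\epsilon\le1$.

**Definition 2.** For $0<\Delta_2\le\dots\le\Delta_d$ and $\mu\ge1$, the class $\mathcal X(\Delta,\mu)$ consists of the matrices such that:

- $s_1-s_j\ge\Delta_j$ for $2\le j\le d$;
- in some singular value decomposition, $\|u_j\|_\infty^2\le\mu/n$ whenever $s_j>0$.

**Threat Model.** Agents may use private and public randomness and any number of rounds. The *transcript* $\mathcal T$ consists of all messages and public coins. A protocol is *private* if $\mathcal T$ is $(\epsilon,\delta)$-DP, and its output is a function of $\mathcal T$. This requirement is unavoidable for two mutually curious agents, and for any number of agents that communicate through an untrusted relay. It excludes hidden channels, over which three or more non-colluding agents could emulate a curator [17]. Messages can be forwarded at no privacy cost, so our results hold on every connected network.

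### B. Prior Art

The closest work is [1], from which we take the problem. It gives a privacy analysis and an error bound for one protocol, and no lower bound.

Coherence was introduced into private eigenvector computation by Hardt and Roth, and the approach was developed in [3]–[5]. D'Orsi and Novikov [6] sharpened these bounds for a trusted curator and entrywise changes. The papers [7], [8] treat row changes and right singular vectors, also with a curator. All these bounds are inversely proportional to the leading gap. Sums over all gaps appear in analyses of the central Gaussian mechanism [9] and in the asymptotics of the exponential mechanism [10]. The federated rates of [11] concern right singular vectors in a spiked Gaussian model. None of these results gives the optimal dependence on the spectrum and on $m$ in our setting.

We borrow several ideas:

- Optimizing a noise covariance is the idea of the matrix mechanism [14].
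- Refining it over rounds follows recursive preconditioning [15].
- Chen, Cheng and Fan [16] showed that independent noise on the two sides of the diagonal removes eigenvalue bias.
- Our lower bound builds on the hardness of distributed private sums [13] and of two-party private inner products [12].

**Contributions:**

- We give a protocol that, on every matrix, competes with the best block-diagonal noise covariance (Theorem 2). On incoherent matrices it attains (1) (Corollary 1).
- We prove that no private interactive protocol improves on (1) by more than a logarithmic factor (Theorem 3).
- We separate two agents from one curator by a polynomial factor (Proposition 1).

## II. Proposed Method

We first describe the messages, then the criterion for choosing their noise, and finally the protocol. Fix a sufficiently large constant $C_0$, take $0<\delta<1$, and put
$$L=\lceil C_0\ln N\rceil,\qquad \sigma=4\sqrt{(2L+1)\ln(2/\delta)}\,/\epsilon .$$

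### A. Local Noise with a Chosen Covariance

Let $\mathcal D$ be the set of positive definite $n\times n$ matrices that are block diagonal with respect to the agents and have diagonal entries at most 1. Given $\Lambda\in\mathcal D$, each agent can publish its own rows of
$$Y_1=X+\sigma\Lambda^{-1/2}G_1,\qquad Y_2=X+\sigma\Lambda^{-1/2}G_2,\tag{2}$$
where $G_1,G_2$ have independent standard complex Gaussian entries. The privacy cost depends only on the diagonal of $\Lambda$. The off-diagonal entries can therefore concentrate precision on important directions.

Define
$$B=\begin{bmatrix}0&X\\X^\top&0\end{bmatrix},\qquad \tilde B=\begin{bmatrix}0&Y_1\\Y_2^\top&0\end{bmatrix},\qquad R(z)=(zI-B)^{-1}.$$
For real $z>s_1$, the matrix $R(z)$ is positive definite with top eigenvector $\bar u=(u_1,v_1)/\sqrt2$. Its public estimate $\hat R(z)$ is the symmetric part of the real part of $(zI-\tilde B)^{-1}$.

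### B. The Design Criterion

Let $S=\sigma\Lambda^{-1/2}\oplus0_{d\times d}$ and
$$\Phi(z,\Lambda)=\Big(\|R(z)S\|_F^2+L^4\,\|R(z)\|_F^2\,\|SR(z)S\|_F^2\Big)^{1/2}.\tag{3}$$
The two summands account for the first- and second-order effects of the noise. We write $\hat\Phi$ for (3) with $\hat R$ in place of $R$. The function $\hat\Phi^2$ is convex in $\Lambda$, because $\Lambda^{-1}$ and $\Lambda^{-1}\otimes\Lambda^{-1}$ are operator convex [18].

### C. The Adaptive Protocol

The best $\Lambda$ depends on $R(z)$ near $z=s_1$, which the agents cannot estimate until they have a good $\Lambda$. They resolve this by starting with a large $z$ and alternately lowering $z$ and improving $\Lambda$.

**Algorithm 1.**

1. Publish $X+\sigma G$ with $G$ real standard Gaussian. Let $\tilde s_1\ge\tilde s_2$ be its top two singular values.
2. Set $H=\tilde s_1-\tilde s_2+20L\sigma\sqrt N$, $\ z=\tilde s_1+H$, $\ \eta=H/(800N)$ and $\Lambda=I$.
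3. Repeat $L$ times:
   - (a) Publish (2) with fresh noise.
   - (b) While $z$ is not frozen and $\hat\Phi(z,\Lambda)<1/2$: if $\|\hat R(z)\|\ge0.9\|\hat R(z)\|_F$, freeze $z$ permanently; otherwise replace $z$ by $z-\eta$.
   - (c) Replace $\Lambda$ by a minimizer of $\hat\Phi(z,\Lambda')$ over $\Lambda'\in\mathcal D$ with $\Lambda'\succeq\Lambda/2$.
4. Return the first $n$ coordinates of the top eigenvector of the last $\hat R(z)$, normalized.

If an operation is undefined, or $z$ has been lowered $1600N$ times, the algorithm returns an arbitrary unit vector. Only steps 1 and 3(a) access the data.

## III. Analysis

### A. Privacy

**Theorem 1.** *For every partition of the rows, Algorithm 1 is private. The messages of each agent are $(\epsilon,\delta)$-DP whatever the other agents send.*

*Proof.* The imaginary parts in (2) are independent of the data. Changing row $i$ shifts the real part of one release by at most $\sqrt{2\Lambda_{ii}}/\sigma\le\sqrt2/\sigma$ in the norm defined by its noise covariance. Hence each of the $2L+1$ releases satisfies $\sigma^{-2}$-zero-concentrated DP. These parameters add under adaptive composition, and a total of $\varrho$ implies $(\varrho+2\sqrt{\varrho\ln(1/\delta)},\delta)$-DP [19]. Our choice of $\sigma$ completes the proof. ∎

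### B. Convergence

Let $\lambda_j(B)$ be the eigenvalues of $B$ in decreasing order. For $s_1>s_2$ define
$$h_*=\Big(\sum_{j=2}^N(s_1-\lambda_j(B))^{-2}\Big)^{-1/2},\qquad \Phi_*(X)=\min_{\Lambda\in\mathcal D}\Phi(s_1+h_*,\Lambda).$$
Thus $\Phi_*$ is the value of the criterion for a designer who already knows $X$.

**Theorem 2.** *For every $X$ with $s_1>s_2$ and every partition of the rows, with probability at least $1-e^{-L/40}$,*
$$\sin(\hat u,u)\le C\sqrt L\;\Phi_*(X).$$

The proof is in Appendices A and B. Evaluating the criterion at one explicit $\Lambda$ gives the next bound, proved in Appendix C.

**Corollary 1.** *Let $X\in\mathcal X(\Delta,\mu)$ and $\bar\Gamma_p=\Gamma_p+n/s_1^2$. With probability at least $1-e^{-L/40}$,*
$$\sin(\hat u,u)\le CL\,\sigma\sqrt{\mu\bar\Gamma_1}+CL^{7/2}\sigma^2\mu\sqrt{\bar\Gamma_0\bar\Gamma_2}.$$
*If $d\ge n/2$, then $\bar\Gamma_p\le C\Gamma_p$.*

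### C. Optimality

**Theorem 3.** *Let $n\ge8$ and $2\le m\le n$ be powers of two, and let each agent hold $n/m$ consecutive rows. Suppose $\delta\le\epsilon/8000$ and $\mu\ge C\ln n$. For every $d$, every gap profile $\Delta$ and every private protocol, there is an $X\in\mathcal X(\Delta,\mu)$ on which, with probability at least $c$,*
$$\sin(\hat u,u)\ge c\min\Big\{1,\ \frac{\sqrt{\Gamma_1}}{\epsilon\sqrt{\ln n}}+\frac{\sqrt{\Gamma_0\Gamma_2}}{\epsilon^2\ln n}\Big\}.$$

The proof is in Appendix D. For $d\ge n/2$ and polylogarithmic $\mu$, Corollary 1 and Theorem 3 establish (1) up to factors polynomial in $\ln(n/\delta)$.

The second term arises as follows. Suppose two singular values nearly coincide and many others lie far below them. One agent holds the coupling between the first direction and the distant ones. Another holds the corresponding coupling for the second direction. Each coupling barely moves the eigenvector, but their inner product decides how the two nearly tied directions mix. Two parties cannot estimate that inner product privately, whereas a curator can.

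**Proposition 1.** *Let $m=2$, $d=n$, $\epsilon=1$ and $\delta\le1/8000$, with $n$ a large power of two. There is a distribution over matrices on which every private protocol has error at least $c$ with probability at least $c$. On the same distribution, a $(1,0)$-DP curator has error $O(n^{-1/4})$ with probability $0.99$.*

The proof is in Appendix E.

## IV. Comparison with Local Noise

The baseline of [1] perturbs each row separately. It is therefore also a protocol for $n$ agents, and Theorem 3 bounds its error below by $\min\{1,\sqrt{\Gamma_0}/\epsilon\}$ up to logarithms. The table takes $d=n$ and constant $\epsilon$, and omits logarithms and the cap at 1.

| Gap profile | Lower bound for row-by-row noise | Optimal error for $m$ agents |
|---|---|---|
| All gaps equal to $g$ | $\sqrt n/g$ | $\sqrt n/g$ |
| $\Delta_2=g$, all others arbitrarily large | $1/g$ | $\sqrt{m/n}/g$ |
| $\Delta_2=g$, all others equal to $g'$ | $1/g+\sqrt n/g'$ | $\sqrt{m/n}/g+\sqrt n/g'+\sqrt n/(gg')$ |

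On a flat spectrum, no protocol gains more than logarithms over row-by-row noise. With a few small gaps, the gain can be as large as $\sqrt{n/m}$. In the last row, take $m=2$ and $g=n^{-1/4}$. For $g'=n$, Algorithm 1 has error about $n^{-1/4}$, while row-by-row noise has constant error. For $g'=n^{3/4}$, the second term of (1) is constant and every protocol fails.

## V. Conclusion

For incoherent square matrices, the optimal error of decentralized private eigenvector estimation is (1), and adaptively shaped local Gaussian noise attains it. Three questions remain:

- We treat only the principal eigenvector.
- The lower bound is minimax over each class, and does not hold matrix by matrix.
- For $d\ll n$ both bounds are valid, but they need not match when the term $n/s_1^2$ dominates $\Gamma_2$.

## Appendix

### A. Estimating the Resolvent

**Lemma 1.** *Let the entries of an $N\times N$ matrix $G$ be complex-linear combinations of independent standard complex Gaussians, with $\mathbb E|x^\top Gy|^2\le\|x\|^2\|y\|^2$ for all $x,y$. Let $K,M,M'$ be fixed matrices with $\|K\|_F\le3/L$. With probability at least $1-e^{-L/30}$, the matrix $I-KG$ is invertible and*
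$$\|MG(I-KG)^{-1}M'\|_F\le\sqrt L\,\|M\|_F\|M'\|_F .$$

*Proof.* Put $q=\lfloor L/25\rfloor$ and $P_j=MG(KG)^{j-1}M'$.

Each entry of $P_j$ has the form $\sum T_{i_1\dots i_j}g_{i_1}\cdots g_{i_j}$, with no conjugated variables. By Wick's formula its second moment is $\sum_\pi\langle T,\pi T\rangle\le j!\,\|T\|^2$, where $\pi$ permutes the $j$ indices. Moreover, $\|T\|^2$ is the second moment obtained when the $j$ factors $G$ are replaced by independent copies. Since $\mathbb E\|AGA'\|_F^2\le\|A\|_F^2\|A'\|_F^2$, we obtain
$$\mathbb E\|P_j\|_F^2\le j!\,\|K\|_F^{2(j-1)}\|M\|_F^2\|M'\|_F^2 .$$

The $L^q$ norm of a Gaussian polynomial of degree $j$ is at most $(q-1)^{j/2}$ times its $L^2$ norm [20, Ch. 5]. By Minkowski's inequality the same holds for $\|P_j\|_F$. For $j\le q$ we have $j!\le q^{j-1}$, and also $q\|K\|_F\le1/8$. Markov's inequality therefore gives, except with probability $e^{-q}$,
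$$\|P_j\|_F\le e\sqrt q\;8^{-(j-1)}\|M\|_F\|M'\|_F .\tag{4}$$

Apply (4) for all $j\le q$, both to the given $M,M'$ and to $M=M'=I$. The total failure probability is at most $2qe^{-q}\le e^{-L/30}$.

Let $V_q=\sum_{j\le q}G(KG)^{j-1}$. The case $M=M'=I$ gives $\|V_q\|\le4\sqrt qN$ and $\|(KG)^q\|\le eN8^{-q}\le N^{-2}/10$. Hence $I-KG$ is invertible, and
$$G(I-KG)^{-1}=V_q\,(I-(KG)^q)^{-1}$$
differs from $V_q$ by at most $\sqrt q$ in operator norm. Summing (4) and adding this remainder gives the bound with factor $5\sqrt q\le\sqrt L$. ∎

**Lemma 2.** *Fix $z>s_1$ and $\Lambda\in\mathcal D$ with $\Phi:=\Phi(z,\Lambda)\le1$, and write $R=R(z)$, $\hat R=\hat R(z)$. With probability at least $1-4e^{-L/30}$,*
$$\|\hat R-R\|_F\le2\sqrt L\,\min\{\Phi,2/L\}\,\|R\|_F,\tag{5}$$
$$|\hat\Phi(z,\Lambda')-\Phi(z,\Lambda')|\le\Phi/200\quad\text{for all }\Lambda'\succeq\Lambda/2.\tag{6}$$

*Proof.* Let $a=\|RS\|_F^2$, $b=\|R\|_F^2$ and $f=\|SRS\|_F^2$, so that $\Phi^2=a+L^4bf$. Since $R\succ0$,
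$$a=\langle R,\,R^{1/2}S^2R^{1/2}\rangle\le\sqrt{bf}\le L^{-2}.$$
Choose $t=a/b+L^2f$. Then
$$t\ge L^2f,\qquad ta\le2f,\qquad a\le tb\le\min\{\Phi^2,2L^{-2}\}.$$

Set $D=(S^2+tI)^{1/2}$, $K=DRD/\sqrt t$ and $G=\sqrt t\,D^{-1}(\tilde B-B)D^{-1}$. The two nonzero blocks of $G$ are independent standard complex Gaussian matrices multiplied by contractions, so $G$ satisfies the hypothesis of Lemma 1. Also,
$$\|K\|_F^2=f/t+2a+tb\le5L^{-2},\qquad\|RD\|_F^2=a+tb\le2tb,\qquad\|SRD\|_F^2=f+ta\le3f .$$
The resolvent identity reads
$$(zI-\tilde B)^{-1}-R=t^{-1/2}\,RD\,G(I-KG)^{-1}DR .$$

Apply Lemma 1 with $M\in\{RD,SRD\}$ and $M'\in\{DR,DRS\}$. Taking real and symmetric parts preserves the resulting bounds. Thus $E=\hat R-R$ satisfies
$$\|E\|_F\le2\sqrt L\,\sqrt{tb}\,\sqrt b,\qquad\|ES\|_F\le3\sqrt{Lbf},\qquad\|SES\|_F\le3\sqrt{f/L}.$$
The first of these implies (5).

If $\Lambda'\succeq\Lambda/2$, the corresponding matrix $S'$ satisfies $S'^2\preceq2S^2$. Hence $\|ES'\|_F\le\sqrt2\|ES\|_F$, $\|S'ES'\|_F\le2\|SES\|_F$ and $\|S'RS'\|_F\le2\sqrt f$. By the triangle inequality, the left side of (6) is at most
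$$5\sqrt{Lbf}+L^2\big(2\sqrt f\,\|E\|_F+2\|\hat R\|_F\|SES\|_F\big)\le25\,L^{-1/2}\Phi .$$
This is at most $\Phi/200$ when $C_0$ is large. ∎

### B. Proof of Theorem 2

We may assume $\Phi_*\le1/200$, since otherwise the bound is trivial. Let $\Lambda_*$ attain $\Phi_*$, and write $h=z-s_1$ and $g=s_1-s_2$.

For $\kappa\ge1$, definition (3) gives two monotonicity properties:
$$\Lambda'\succeq\Lambda/\kappa\ \Rightarrow\ \Phi(z,\Lambda')\le\kappa\,\Phi(z,\Lambda),\qquad h'\ge h/\kappa\ \Rightarrow\ \Phi(z',\Lambda)\le\kappa^2\,\Phi(z,\Lambda).\tag{7}$$

*Initialization.* Put $e_0=L\sigma\sqrt N$. Except with probability $e^{-L}$, the noise in step 1 has norm at most $e_0$. Then $h$ and $H$ lie in $[g+17e_0,\,g+23e_0]$, and $\Phi(z,I)\le1/10$.

By the definition of $h_*$ we have $h_*\le g\le\sqrt N\,h_*$. Also $\Lambda_*\preceq nI$ and $R(s_1+h_*)\succeq\bar u\bar u^\top/h_*$, which give
$$1\ge\Phi_*\ge\frac{L^2\sigma^2}{2nh_*^2}.$$
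It follows that $h_*\le h\le36Nh_*$ and $\eta\le h_*/20$. Fewer than $1600N$ points of the grid $z-\eta\mathbb N$ lie above $s_1$.

The grid and the current $\Lambda$ are determined before each round's noise is drawn. By a union bound, with probability at least $1-e^{-L/40}$, the conclusions of Lemma 2 hold in every round at every grid point $z>s_1$ with $\Phi(z,\Lambda)\le1$. We work on this event.

*The stopping test.* By (5), the relative Frobenius error of $\hat R$ is at most $10^{-3}$. If the test in step 3(b) passes, then $\|R\|\ge0.89\|R\|_F$. If it fails, then $\|R\|\le0.902\|R\|_F$. Since $\|R\|_F^2/\|R\|^2\le1+(h/h_*)^2$, failure implies $h\ge0.47h_*$.

*The invariant.* We show that every round starts with $h\ge h_*/3$ and $\Phi(z,\Lambda)\le1/10$. This holds initially.

The value $z$ is lowered only when $\hat\Phi<1/2$ and the test fails. At such a point $\Phi\le0.51$ by (6), and $h\ge0.47h_*$. After the step, $h\ge0.42h_*$, and $\Phi\le1$ by (7). Lemma 2 therefore applies at every point visited.

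In step 3(c) the matrix $(\Lambda+\Lambda_*)/2$ is feasible. By (7), its true criterion is at most $2\cdot9\,\Phi_*$. Applying (6) twice,
$$\Phi(z,\Lambda_{\rm new})\le18\,\Phi_*+\Phi(z,\Lambda)/100\le1/10 .\tag{8}$$
This restores the invariant.

*Progress.* If a round ends with $z$ unfrozen, then $\Phi$ has grown during step 3(b) from at most $0.1$ to at least $0.49$. By (7), $h$ has been at least halved. Thus $z$ is frozen after at most $\log_2(108N)$ such rounds.

At that time $\Lambda\succeq I/(108N)\succeq\Lambda_*/(108N^2)$, so $\Phi(z,\Lambda)\le CN^2\Phi_*$. After $O(\ln N)$ further applications of (8), we have $\Phi(z,\Lambda)\le20\Phi_*$. For large $C_0$ this happens before the last round.

*The output.* At the frozen $z$ we have $\|R\|\ge0.89\|R\|_F$, so the top eigengap of $R$ is at least $0.4\|R\|_F$. By the Davis–Kahan theorem [21, Thm. 4.5.5], the sine of the angle between the top eigenvectors of $\hat R$ and $R$ is at most $2\|\hat R-R\|$ divided by this gap. By (5), it is at most $200\sqrt L\,\Phi_*$. Restricting to the first $n$ coordinates loses at most a factor $\sqrt2$. ∎

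### C. Proof of Corollary 1

Let $\ell=1+\ln n$ and
$$M=\frac{n}{\mu\ell}\sum_{j:\,s_j>0}\frac{u_ju_j^\top}{j}.$$
The diagonal entries of $M$ are at most 1. Let $M_{\rm bd}$ be its block-diagonal part. Cauchy–Schwarz over the $m$ blocks gives $M\preceq mM_{\rm bd}$. Thus $\Lambda=(I+M_{\rm bd})/2$ belongs to $\mathcal D$, and
$$\Lambda^{-1}\preceq2(I+M/m)^{-1}.$$
The right side has eigenvalue at most $2\mu\ell\theta_j$ on $u_j$, and eigenvalue 2 on the orthogonal complement of the column space of $X$.

At $z=s_1+h_*$, the matrix $R$ commutes with, and is dominated by, the block-diagonal matrix $(zI-|B|)^{-1}$. The upper block of the latter has eigenvalue $1/(h_*+s_1-s_j)$ on $u_j$, and eigenvalue at most $1/s_1$ on the complement.

Now $h_*^{-2}\le\bar\Gamma_0$ and $\theta_1^p\,\bar\Gamma_0\le\bar\Gamma_p$. Hence
$$\|R\|_F^2\le2\bar\Gamma_0,\qquad\|RS\|_F^2\le C\sigma^2\mu\ell\,\bar\Gamma_1,\qquad\|SRS\|_F^2\le C\sigma^4\mu^2\ell^2\,\bar\Gamma_2 .$$
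Theorem 2 gives the stated bound. Finally, if $d\ge n/2$, then $\sum_{j=2}^d\theta_j^p\ge cn$. Since $\Delta_j\le s_1$, this gives $n/s_1^2\le C\Gamma_p$. ∎

### D. Proof of Theorem 3

**Step 1: a hard distribution.** Fix integers $p,r,J$, with $r$ a power of two, such that
$$0\le p\le r\le n/4,\qquad1+p+r\le J\le d.$$
Put $g_{\rm f}=8\Delta_J$ and, if $p\ge1$, $g_{\rm n}=8\Delta_{p+1}$. Let $D=\mathrm{diag}(0,g_{\rm n},\dots,g_{\rm n})$, of size $p+1$. We define three matrices.

- $U_{\rm n}$ has $p+1$ orthonormal Walsh columns. Their entries are $\pm\sqrt{2/n}$ on the odd rows and zero on the even rows.
- Color the even rows cyclically with $r$ colors. The columns of $U_{\rm f}$ are the normalized indicators of the colors.
- Each agent declares its first $r$ even rows *active*, or all of them if it has fewer. The matrix $W\in\mathbb R^{n\times(p+1)}$ has independent $\mathcal N(0,\omega^2)$ entries, with $\omega\le1/\epsilon$, in the positions below and is zero elsewhere. Its first column uses the active rows of the first $m/2$ agents. Its other columns use the active rows of the remaining agents.

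The active rows of one agent have distinct colors. In each half of the agents, each color has $t=\min\{m/2,\,n/(4r)\}$ active rows.

For a large number $s$, set
$$X=\big[\,U_{\rm n}(sI-D)+W,\ \ (s-g_{\rm f})U_{\rm f},\ \ 0\,\big]\in\mathbb R^{n\times d}.$$
The matrix $Z=\frac12U_{\rm f}^\top W$ has independent $\mathcal N(0,\zeta^2)$ entries, where $\zeta^2=rt\omega^2/(2n)$. By choosing $\omega$ we can obtain any value
$$0<\zeta^2\le\theta_r/(8\epsilon^2).\tag{9}$$

Let $\xi_0,\dots,\xi_p$ be the columns of $Z$. Define
$$y=\xi_0\ \text{ if }p=0,\qquad y=(\xi_b^\top\xi_0)_{b=1}^p\ \text{ if }p\ge1.$$
Then $\rho^2:=\mathbb E\|y\|^2$ equals $r\zeta^2$ and $pr\zeta^4$, respectively. In both cases $\mathbb E\|y\|^4\le9\rho^4$.

**Step 2: the transcript does not determine $y$.**

**Lemma 3.** *There is an absolute constant $c_1\in(0,0.01)$ such that every function $\hat y$ of the transcript satisfies $\Pr(\|\hat y-y\|\ge c_1\rho)\ge c_1$.*

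*Proof.* Given $X$, the likelihood of a transcript is a product of one factor per agent. The agents' inputs are independent, so they remain independent conditionally on $\mathcal T$.

*A single entry.* Let $w_i$ be one random entry of $W$, and let $\phi$ be any function of $\mathcal T$ and the other entries. Fix those entries, and let $Q_x$ be the law of $\mathcal T$ when $w_i=x$. For $|x|\le3\omega$, group privacy over at most $4/\epsilon$ steps gives
$$Q_x(E)\le e^4\big(Q_0(E)+4\delta/\epsilon\big).$$
Integrate over $x$. When $\mathcal T$ is drawn from $Q_0$, the value $\phi$ is independent of $x$. Therefore
$$\Pr\Big(|w_i-\phi|\le\frac{\omega}{2000}\Big)\le0.003+e^4\Big(\frac1{2000}+\frac{4\delta}\epsilon\Big)\le\frac1{16}.\tag{10}$$

*A single column.* Let $w$ be a column of $W$, let $\xi$ be the corresponding column of $Z$, and let $\Sigma=\mathrm{Cov}(\xi\mid\mathcal T)$. We claim that there is an absolute $c_0>0$ such that, for every $\mathcal T$-measurable orthogonal projector $Y$ on $\mathbb R^r$,
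$$\mathbb E\operatorname{tr}Y\ge r/4\quad\Longrightarrow\quad\mathbb E\operatorname{tr}(Y\Sigma)\ge c_0\,r\zeta^2 .\tag{11}$$

Write $k(i)$ for the color of row $i$. For agent $j$, let $x_j=\sum_i(w_i-\mathbb E[w_i\mid\mathcal T])\,e_{k(i)}$, summed over its rows on which $w$ is random. Conditional independence gives
$$\mathbb E\operatorname{tr}(Y\Sigma)=\frac r{2n}\sum_j\mathbb E\|Yx_j\|^2 .$$
The rows of one agent have distinct colors, so $\|Yx_j\|^2\ge\sum_i(Yx_j)_{k(i)}^2$. When $Y_{k(i)k(i)}>0$, we can write
$$(Yx_j)_{k(i)}=Y_{k(i)k(i)}\,(w_i-\phi_i),$$
where $\phi_i$ depends only on $\mathcal T$ and the other entries.

All colors occur equally often among the $rt$ rows on which $w$ is random. Averaged over these rows, $\mathbb E\,Y_{k(i)k(i)}\ge1/4$, and hence $\Pr(Y_{k(i)k(i)}\ge1/8)\ge1/8$. Combining this with (10) gives
$$\mathbb E\operatorname{tr}(Y\Sigma)\ge c\,\frac r{2n}\,rt\,\omega^2=c\,r\zeta^2,$$
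which proves (11).

*Mean squared error.* If $p=0$, taking $Y=I$ shows that every estimator of $y$ has mean squared error at least $c_0\rho^2$.

If $p\ge1$, let $\Sigma_b=\mathrm{Cov}(\xi_b\mid\mathcal T)$. Let $Y_b$ project onto its eigenvectors with eigenvalue at most $c_0\zeta^2/2$. Then $\operatorname{tr}(Y_b\Sigma_b)\le c_0r\zeta^2/2$, so (11) forces $\mathbb E\operatorname{tr}Y_b<r/4$. For $b\ge1$, the vectors $\xi_0$ and $\xi_b$ belong to different agents and are conditionally independent. Hence
$$\mathrm{Var}(\xi_b^\top\xi_0\mid\mathcal T)\ge\operatorname{tr}(\Sigma_0\Sigma_b)\ge(c_0\zeta^2/2)^2\,\big(r-\operatorname{tr}Y_0-\operatorname{tr}Y_b\big).$$
Taking expectations and summing over $b$, every estimator again has mean squared error at least $c\rho^2$.

*From mean square to probability.* Suppose $\Pr(\|\hat y-y\|\ge c_1\rho)<c_1$. For $k\ge1$, replace $\hat y$ by zero whenever $\|\hat y\|>(k+1)\rho$. Split according to whether $\|y\|\le k\rho$, and use the fourth moment bound. The new estimator has mean squared error at most
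$$\rho^2\big(c_1^2+(2k+1)^2c_1+81/k^2\big).$$
Choosing $k$ large and then $c_1$ small gives a contradiction. ∎

**Step 3: the eigenvector determines $y$.** On the first $1+p+r$ coordinates, as $s\to\infty$,
$$X^\top X=s^2I+2sA+O(1),\qquad A=\begin{bmatrix}-D&Z^\top\\Z&-g_{\rm f}I\end{bmatrix}.$$
Thus $s_j-s\to\lambda_j:=\lambda_j(A)$ for $j\le1+p+r$. When $\lambda_1$ is simple, $u\to Ux$, where $U=[U_{\rm n},U_{\rm f}]$ and $x$ is the top unit eigenvector of $A$.

Define
$$\alpha=\frac{\zeta\sqrt r}{g_{\rm f}},\qquad\beta=\frac{\zeta^2\sqrt{pr}}{g_{\rm n}g_{\rm f}}\quad(\beta=0\text{ if }p=0).$$
Assume $\alpha,\beta\le c_2$, for a small constant $c_2$ fixed below. Put $\Psi=Z^\top Z-r\zeta^2I$. By the standard bound for Gaussian matrices [21, Thm. 4.6.1], with probability at least $1-c_1/8$,
$$\|Z\|\le C\zeta\sqrt r,\qquad\|\Psi\|\le C\zeta^2\sqrt{(p+1)r}.$$
We work on this event.

For $\lambda>-g_{\rm f}$ let
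$$A(\lambda)=-D+\frac{Z^\top Z}{\lambda+g_{\rm f}}.$$
By the Schur complement formula, $A$ and $A(\lambda)$ have the same number of eigenvalues above $\lambda$. Since $A_{11}=0$, it follows that $0\le\lambda_1\le\|Z\|^2/g_{\rm f}\le C\alpha^2g_{\rm f}$.

Write $x=(x_{\rm n},x_{\rm f})$. Then $x_{\rm n}$ is a top eigenvector of $A(\lambda_1)$, and
$$x_{\rm f}=\frac{Zx_{\rm n}}{\lambda_1+g_{\rm f}},\qquad\|x_{\rm f}\|\le C\alpha .$$
Interlacing gives $\lambda_{p+2}\le-g_{\rm f}$.

*The case $p=0$.* With $x_{\rm n}>0$, we have $x_{\rm f}=y/g_{\rm f}+O(\alpha^3)$.

*The case $p\ge1$.* Up to a multiple of the identity, $A(\lambda_1)$ equals $-D+\Psi/(\lambda_1+g_{\rm f})$. The perturbation has norm at most $C\beta g_{\rm n}$, and $y$ is the first column of $\Psi$ without its first entry. By first-order perturbation of the top eigenvector of $-D$, coordinates $2,\dots,p+1$ of $x$ equal
$$\frac{y}{g_{\rm n}g_{\rm f}}+O(\beta^2+\alpha^2\beta).$$
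The second eigenvalue of $A(\lambda_1)$ is at most $\lambda_1-(1-C\beta)g_{\rm n}$. Lowering the argument by $g_{\rm n}/4\le g_{\rm f}/4$ changes $A(\cdot)$ by at most $C\alpha^2g_{\rm n}$ in norm. For small $c_2$, the eigenvalue count therefore gives $\lambda_2\le\lambda_1-g_{\rm n}/4$.

In both cases the gaps exceed those required by Definition 2 once $s$ is large. This includes the indices above $1+p+r$, where $s_j=0$.

Let $\gamma=\alpha$ if $p=0$, and $\gamma=\beta$ otherwise. Choose $c_2$ so small that $x_1\ge0.9$ and that a fixed block of $x$ lies within $c_1\gamma/4$ of $\gamma y/\rho$.

**Step 4: incoherence.** On its first $1+p+r$ coordinates, the law of $X^\top X$ is invariant under conjugation by $1\oplus O(p)\oplus O(r)$.

For $O(p)$, this follows from the independence of the last $p$ columns of $W$. For $O(r)$, rotate $W$, separately in each half of the agents, within the span of the color indicators restricted to the active rows. This preserves the law of $W$, leaves $W^\top W$ unchanged, and rotates $Z$.

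Choose the right singular vectors uniformly within each eigenspace of this block. The $p$-dimensional and $r$-dimensional parts of each $v_j$ then have uniformly distributed directions. The corresponding parts of each row of $U$ have norms at most $\sqrt{2p/n}$ and $\sqrt{2r/n}$. Spherical concentration and a union bound give
$$\|Uv_j\|_\infty^2\le\frac{C\ln n}{n}\quad\text{for all }j\le1+p+r,$$
with probability at least $1-c_1/8$. Since $u_j=Xv_j/s_j=Uv_j+O(1/s)$, the coherence condition holds for large $s$.

**Step 5: conclusion.** Fix $s$ so large that, with probability at least $1-c_1/2$, we have $X\in\mathcal X(\Delta,\mu)$, the conclusions of Step 3 hold, and $\|u-Ux\|\le c_1\gamma/8$.

Orient $\hat u$ to have nonnegative inner product with the first column of $U$. Let $\hat y$ be $\rho/\gamma$ times the relevant block of $U^\top\hat u$. On the event above, $\sin(\hat u,u)\le c_1\gamma/4$ implies $\|\hat u-u\|\le c_1\gamma/2$, and hence $\|\hat y-y\|<c_1\rho$. By Lemma 3, some fixed $X\in\mathcal X(\Delta,\mu)$ therefore satisfies
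$$\Pr\big(\sin(\hat u,u)>c_1\gamma/4\big)\ge c_1/2 .\tag{12}$$

It remains to choose the parameters. For $k=0,1,2$ let
$$M_k=\max_{2\le j\le d}\frac{j\,\theta_j^k}{\Delta_j^2},$$
attained at $J_k$. Then $M_k\ge\Gamma_k/\ln n$.

*First term.* Take $p=0$ and $J=J_1$, and let $r$ be the largest power of two not exceeding $\min\{J-1,n/4\}$. Then $r\ge J/4$. By (9), we can arrange
$$\gamma\ge c\min\{1,\sqrt{M_1}/\epsilon\}.$$

*Second term.* If $M_1\ge c_2^2\epsilon^2$, the first choice already gives a constant, so assume otherwise.

If $J_2\le8J_0$, then $\theta_{J_2}\le8\theta_{J_0}$, and so $M_0M_2\le8M_1^2$. The second term is then bounded by a constant multiple of the first.

If $J_2>8J_0$, take $p=J_0-1$ and $J=J_2$, and let $r$ be the largest power of two not exceeding $J/4$. The constraints of Step 1 hold. Every $\zeta$ allowed by (9) satisfies $\alpha^2\le M_1/\epsilon^2\le c_2^2$. We can therefore arrange
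$$\gamma=\beta\ge c\min\{1,\sqrt{M_0M_2}/\epsilon^2\}.$$

Substituting the better choice into (12) proves the theorem. ∎

### E. Proof of Proposition 1

Use the distribution of Appendix D with $\Delta_2=n^{-1/4}$, $\Delta_j=n^{3/4}$ for $j\ge3$, $p=1$, $r=n/4$ and $J=n$. Take $\zeta$ to be a small constant. Then $\beta$ is a constant at most $c_2$, and $\alpha=O(n^{-1/4})$. Step 5 shows that every private protocol has constant error with constant probability.

A curator computes $Z$ by multiplying the first two columns of $X$ by $\frac12U_{\rm f}^\top$. Adjacent inputs change one row of $Z$ by at most 1 in norm. The curator clips the entries of $Z$ to $[-\ln n,\ln n]$, after which the $2\times2$ matrix $Z^\top Z$ has $\ell_1$ sensitivity $O(\ln n)$. It releases a symmetric estimate $Q$ of this matrix with the Laplace mechanism. It outputs $U_{\rm n}\hat x$, where $\hat x$ is the top eigenvector of $-D+Q/g_{\rm f}$. This mechanism is $(1,0)$-DP.

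With probability $0.99$, no entry is clipped, the Laplace noise is $O(\ln n)$, and the event of Step 3 holds. Up to a multiple of the identity, $-D+Q/g_{\rm f}$ then differs from $A(\lambda_1)$ by
$$O\big(\alpha^2g_{\rm n}+\ln n/g_{\rm f}\big)=O\big(g_{\rm n}\,n^{-1/2}\ln n\big).$$
The eigengap of $A(\lambda_1)$ is of order $g_{\rm n}$, so $\hat x$ estimates the direction of $x_{\rm n}$ to within $O(n^{-1/2}\ln n)$. The omitted part $x_{\rm f}$ has norm $O(n^{-1/4})$. For large $s$, the total error is $O(n^{-1/4})$. ∎
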